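# Local stability and exact recovery are O(1) observations apart in compressed sensing with the horseshoe prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nagano and Hukushima predicted the recovery boundary $\alpha_c(\rho)$ of the horseshoe estimator from the local stability of a replica-symmetric solution. We prove this prediction and sharpen it to a bounded number of observations, for every signal density $\rho$ and every global scale $\tau\ge1$. When Gaussian observations of an $N$-dimensional signal arrive one at a time, the signal becomes the global minimizer on average $\Theta(1)$ observations after it becomes a local minimizer. The number of observations needed for recovery has mean $N\alpha_c+O(1)$ and Gaussian fluctuations with an explicit variance. For $\tau\ge4$, all other stationary points also disappear after a bounded mean delay. The main tool is a sharp mean version of Gordon's escape theorem for nonconvex cones.

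## I. Introduction

Compressed sensing (CS) recovers a sparse vector in $\mathbb R^N$ from $M<N$ linear observations. For Gaussian observations, $l_1$ minimization has a phase transition in the plane of $\alpha=M/N$ and the density $\rho$ of nonzero entries [1]. Because the problem is convex, this transition is understood in detail. Its location is the statistical dimension of a convex cone [2], and its profile is Gaussian [3].

The horseshoe prior [4] leads to a nonconvex penalty that shrinks large entries less. Using the replica method, Nagano and Hukushima [5] obtained a boundary $\alpha_c(\rho)$ below that of $l_1$ minimization, at global scale $\tau=1$. Their simulations indicated a transition window of width $N^{-1/2}$. The boundary comes from a local stability condition, which need not imply recovery. Indeed, their later replica analysis [6] finds, for small $\tau$, a phase in which the signal is locally stable but not globally optimal. Replica boundaries have also been computed for $l_p$, SCAD, MCP and log-sum penalties [7–9].

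On the rigorous side, Gordon's comparison method [10] gives sufficient conditions for nonconvex recovery [11]. Combined with message passing, it proves replica formulas for nonconvex regression under a stability condition [12]. These results concern the leading order in $N$. Gordon's escape theorem leaves an uncertainty of order $\sqrt N$ observations, which is the size of the whole transition window, and the finer results of [2,3] require convexity.

In this paper we compare local stability and recovery on the same sequence of observations. For all $\rho$ and all $\tau\ge1$, the mean delay between them lies between two positive constants. This proves the boundary of [5], locates the transition to within $O(1)$ observations, and determines its scaling function. For $\tau\ge4$ we obtain the same results for the disappearance of all spurious stationary points. Reweighted $l_1$ minimization [13], known to improve on $l_1$ minimization for Gaussian amplitudes [14], then reaches the exact boundary.

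Section II defines the model and the associated cones. Section III states the results and reduces them to estimates on these cones. Section IV derives the scaling function, and Sec. V is a discussion. Appendices A–D contain the remaining proofs.

## II. Problem settings and formulation

### A. Compressed sensing with horseshoe prior

The signal $w\in\mathbb R^N$ is observed through $y=Xw$. The matrix $X$ consists of the first $M$ rows of an i.i.d. $\mathcal N(0,I/N)$ sequence independent of $w$, and $\mathcal K_M$ is its kernel. Fix $0<\rho<1$. We treat both signal models of [5]:

- **Model I:** the entries are i.i.d. with law $\rho\,\mathcal N(0,1)+(1-\rho)\delta_0$.
- **Model II:** the first $\lfloor\rho N\rfloor$ entries are i.i.d. $\mathcal N(0,1)$, and the rest vanish.

The support of $w$ is $S$. The letter $g$ denotes an independent standard Gaussian scalar or vector. Constants $c,K>0$ depend only on $\rho,\tau$ and may change from line to line.

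As in the zero-temperature analysis of [5,6], the local scales are optimized jointly with the signal. This gives the penalty
$$H_\tau(x)=\inf_{\lambda>0}\Big[\frac{x^2}{2\tau^2\lambda^2}+\ln(1+\lambda^2)\Big].$$
Put $J=\tau H_\tau/\sqrt2$. For $x>0$ and the optimal $\lambda$, the number $q=(1+\lambda^2)^{-1/2}$ satisfies $x/\tau=\sqrt2(1/q-q)$ and $J'(x)=q$. Hence
$$J(x)=\int_0^{|x|}p(z)\,dz,\qquad p(z)=\sqrt{1+L^2z^2}-Lz,\qquad L=\frac1{\sqrt8\,\tau}.\tag{1}$$
The function $p$ is convex, decreases in both $z$ and $L$, and satisfies
$$-L\le p'\le-Lp^2,\qquad 2Lz\,p=1-p^2,\qquad p\ge\frac1{1+2Lz}.\tag{2}$$
In particular, $J(x)+Lx^2/2$ is convex. For vectors we write $J(x)=\sum_iJ(x_i)$. The estimator minimizes $J$ over the feasible set $w+\mathcal K_M$. A minimizer exists because $J$ is coercive.

Let $R_k(t)=\mathbb E(|g|-t)_+^k$ and $\kappa=\mathbb E\,p(|g|)^2$, and define
$$\alpha_c=\min_{t\ge0}\big[\rho(1+\kappa t^2)+(1-\rho)R_2(t)\big].\tag{3}$$
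The minimizer $t_*>0$ solves $\rho\kappa t_*=(1-\rho)R_1(t_*)$. Equation (3) is the stability boundary of [5,6], whose variable $\Delta$ equals $t^{-2}$. At $\tau=1$,
$$\kappa=\tfrac54-\tfrac14e^4\operatorname{erfc}(2)-\pi^{-1/2}=0.6219\ldots.$$
The $l_1$ boundary corresponds to $\kappa=1$, so it is strictly larger.

Call a feasible point *stationary* if the directional derivative of $J$ there is nonnegative in every direction of $\mathcal K_M$. Every local minimizer is stationary. We study three random times:

- $M_{\rm loc}$, the first $M$ for which $w$ is a strict local minimizer;
- $M_{\rm glob}$, the first $M$ for which $w$ is the unique global minimizer;
- $M_{\rm stat}$, the first $M$ from which onward $w$ is the only stationary point.

Clearly $M_{\rm loc}\le M_{\rm glob}\le M_{\rm stat}$. Recovery from $M$ observations succeeds exactly when $M\ge M_{\rm glob}$.

### B. Formulation in terms of cones

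A *cone* is a closed set containing $0$ and invariant under positive scaling. It need not be convex. Define
$$W_C(g)=\max_{h\in C,\ \|h\|\le1}\langle g,h\rangle,\qquad \delta(C)=\mathbb E_gW_C^2,\qquad M(C)=\min\{M:C\cap\mathcal K_M=\{0\}\}.$$

With $\psi_i=p(|w_i|)\operatorname{sgn}w_i$, the directional derivative of $J$ at $w$ is
$$\ell(h)=\sum_{i\in S}\psi_ih_i+\sum_{i\notin S}|h_i|.$$
Let $C_0$ be the convex cone $\{\ell\le0\}$. For small $h$,
$$\ell(h)-L\|h\|^2/2\le J(w+h)-J(w)\le\ell(h).$$
Therefore $M_{\rm loc}=M(C_0)$.

For the other two times, put $\hat J(x)=|x|/(1+|x|/5)$ and define, for scalar arguments,
$$D_1(w,x)=J(x)-J(w),\qquad D_2(w,x)=\max\Big\{D_1(w,x)-\tfrac L2(x-w)^2,\ \hat J(x)-|w|\Big\}.$$
Throughout, $D_1$ is used with $\tau\ge1$ and $D_2$ with $\tau\ge4$. In the latter case $2L<1/5$, so (2) gives
$$D_2(w,x)\le p(|x|)(|x|-|w|)\le D_1(w,x).\tag{4}$$
For $0\le\varepsilon\le1$, let $C_{k,\varepsilon}$ be the smallest cone containing all $h$ with
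$$\sum_iD_k(w_i,w_i+h_i)\le\varepsilon\min(\sqrt N\|h\|,N).\tag{5}$$
Then
$$M_{\rm glob}\le M(C_{1,0}),\qquad M_{\rm stat}\le M(C_{2,0}).\tag{6}$$
The first inequality is immediate. For the second, let $M\ge M(C_{2,0})$ and let $x\ne w$ be feasible. The derivative of $J$ at $x$ in direction $w-x$ is at most $\sum_ip(|x_i|)(|w_i|-|x_i|)$, which is negative by (4). So $x$ is not stationary, and the global minimizer must be $w$.

We use the following known facts ([2,15]; see Eqs. (7), (22) and (23) in the arXiv version of [3]). For a convex cone $C$ that is not a subspace, there is a random integer $V\in[0,N]$ such that $W_C^2$ has the mixed law $\chi^2_V$, and
$$\mathbb P(M(C)>m)=2\,\mathbb P(V\in\{m+1,m+3,\dots\}),$$
$$\mathbb P(V\le m-1)\le\mathbb P(M(C)\le m)\le\mathbb P(V\le m).\tag{7}$$
Summing the first identity over $m\ge0$ gives
$$\mathbb EM(C)=\mathbb EV+\mathbb P(V\text{ odd})=\delta(C)+\tfrac12.\tag{8}$$
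The cone $C_0$ is a subspace only when $w=0$. In that case $C_0=\{0\}$, and we take $V=0$.

## III. Analytical results

Write $R=R_2(t_*)$ and set
$$\nu^2=(1-\rho)R(1+t_*^2-R)+\rho t_*^4\operatorname{Var}[p(|g|)^2]+\iota\,\rho(1-\rho)(1+\kappa t_*^2-R)^2,\tag{9}$$
where $\iota=1$ in Model I and $\iota=0$ in Model II. Since $0<R<1$, we have $\nu^2>0$.

**Theorem 1.** *Let $0<\rho<1$ and $\tau\ge1$. For all sufficiently large $N$,*
$$c\le\mathbb E[M_{\rm glob}-M_{\rm loc}]\le K,\qquad |\mathbb EM_{\rm glob}-N\alpha_c|\le K.$$
*Moreover, $(M_{\rm glob}-N\alpha_c)/\sqrt N$ converges in law to $\mathcal N(0,\nu^2)$.*

In particular, the recovery probability tends to one for $\alpha>\alpha_c$ and to zero for $\alpha<\alpha_c$.

**Theorem 2.** *Let $0<\rho<1$ and $\tau\ge4$.*

*(a) Theorem 1 holds with $M_{\rm stat}$ in place of $M_{\rm glob}$.*

*(b) Let $\alpha_c<\alpha<1$ and $M=\lceil\alpha N\rceil$. Starting from $x^0=0$, let $x^{n+1}$ minimize $\sum_ip(|x^n_i|)|x_i|$ subject to $Xx=y$. There is $n_0=n_0(\rho,\tau,\alpha)$ such that, with probability tending to one, $x^n=w$ for all $n\ge n_0$.*

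The proofs have two ingredients. The first shows that (8) survives as an inequality without convexity.

**Theorem 3.** *Every cone $C\subset\mathbb R^N$ satisfies $\mathbb EM(C)\le\delta(C)+\frac12$.*

This is proved in Appendix A, and it is sharp by (8). The second ingredient compares all our cones with one sum of independent terms. Define
$$f_0(t;w_i,g_i)=\begin{cases}(g_i-t\psi_i)^2,&w_i\neq0,\\(|g_i|-t)_+^2,&w_i=0,\end{cases}\qquad G(t)=\sum_if_0(t;w_i,g_i).$$
Then $\mathbb EG(t_*)=N\alpha_c+O(1)$.

**Proposition 4.** *For all sufficiently large $N$:*

*(i) $G(t_*)-W_{C_0}^2$ is nonnegative and has mean at most $K$.*

*(ii) For $k=1,2$ there is $Z=Z(w,g)\ge0$ with $\mathbb EZ\le K$ such that, for all $\varepsilon\in[0,1]$,*
$$W_{C_{k,\varepsilon}}^2\le G(t_*)+Z+K\varepsilon(N+\|g\|^2).$$

Appendix C derives this from a scalar inequality proved in Appendix B.

**Proof of Theorems 1 and 2(a).** Apply (6), (8) and Theorem 3 conditionally on $w$, and then use Proposition 4:
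$$N\alpha_c-K\le\mathbb E\delta(C_0)\le\mathbb EM_{\rm loc}\le\mathbb EM_{\rm glob}\le\mathbb E\delta(C_{1,0})+\tfrac12\le N\alpha_c+K.$$
For $\tau\ge4$, the same chain holds with $M_{\rm stat}$ and $C_{2,0}$. This proves the upper bounds. The limit law is proved in Sec. IV, and the lower bound on the delay in Appendix D. ∎

**Proof of Theorem 2(b).** Let $a_M\sim\sqrt M$ be the mean norm of a standard Gaussian vector in $\mathbb R^M$. Gordon's escape theorem [10, Cor. 3.4] implies that, if $a_M>\sqrt{\delta(C)}$, then
$$\mathbb P(C\cap\mathcal K_M\ne\{0\})\le\tfrac72\exp\big[-(a_M-\sqrt{\delta(C)})^2/18\big].$$
By Proposition 4(ii) and the law of large numbers, $\delta(C_{2,\varepsilon})/N\le\alpha_c+2K\varepsilon+o(1)$ in probability. Fix $\varepsilon\in(0,1]$ with $\alpha_c+2K\varepsilon<\alpha$. With probability tending to one, $C_{2,\varepsilon}\cap\mathcal K_M=\{0\}$ and $\|w\|_1\le N$.

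On this event, every feasible $x=w+h$ satisfies
$$\varepsilon\min(\sqrt N\|h\|,N)\le\sum_ip(|x_i|)(|x_i|-|w_i|)\le J(x)-J(w).$$
Scaling $h$ to zero gives $\ell(h)\ge\varepsilon\sqrt N\|h\|$ on $\mathcal K_M$.

We have $J(x^1)\le\|x^1\|_1\le N$. If $n\ge1$ and $\|x^n-w\|\ge\varepsilon\sqrt N$, then concavity and the optimality of $x^{n+1}$ give
$$J(x^{n+1})\le J(x^n)+\sum_ip(|x_i^n|)(|w_i|-|x_i^n|)\le J(x^n)-\varepsilon^2N.$$
Hence $\|x^n-w\|<\varepsilon\sqrt N$ for some $n\le\varepsilon^{-2}+1$. The weight vector is then within $L\varepsilon\sqrt N$ of $(p(|w_i|))_i$. The weighted norm therefore has derivative at least $(1-L)\varepsilon\sqrt N\|h\|$ at $w$ in each direction $h\in\mathcal K_M$. So $w$ is the unique solution of the next program and of all later ones. ∎

## IV. Finite-size scaling

We first find the limit law of $M_{\rm loc}$, following the idea in [3] of recovering $V$ from $\chi^2_V$.

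The variance of $f_0(t_*)$ is $2+4\kappa t_*^2+t_*^4\operatorname{Var}[p(|g|)^2]$ on the support and $R_4(t_*)-R^2$ off it. Integration by parts gives $R_{k+1}=kR_{k-1}-tR_k$ for $k\ge2$, so $R_4=(3+t^2)R_2-2tR_1$. Using the equation for $t_*$, we obtain
$$N^{-1}\operatorname{Var}G(t_*)\to\nu^2+2\alpha_c.$$
The last term of (9) comes from the random support size. By the central limit theorem and Proposition 4(i),
$$(W_{C_0}^2-N\alpha_c)/\sqrt N\Rightarrow\mathcal N(0,\nu^2+2\alpha_c).$$

Draw $V$ for the cone $C_0$, conditionally on $w$. Since $\mathbb E(\chi_V^2-V)^2\le2N$, we have $V/N\to\alpha_c$ in probability. If $\varphi$ is the characteristic function of $g^2-1$, then
$$\mathbb E\,e^{i\xi(W_{C_0}^2-N\alpha_c)/\sqrt N}=\mathbb E\big[e^{i\xi(V-N\alpha_c)/\sqrt N}\varphi(\xi/\sqrt N)^V\big].$$
The last factor is bounded and tends to $e^{-\alpha_c\xi^2}$ in probability. Hence $(V-N\alpha_c)/\sqrt N\Rightarrow\mathcal N(0,\nu^2)$. By (7), the same holds for $M_{\rm loc}$. The delays have bounded mean, so the limit transfers to $M_{\rm glob}$ and, for $\tau\ge4$, to $M_{\rm stat}$. ∎

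Thus, with $\Phi$ the standard normal distribution function, uniformly in $\alpha=M/N$,
$$\mathbb P(\text{recovery})=\Phi\Big(\frac{\sqrt N(\alpha-\alpha_c)}{\nu}\Big)+o(1).\tag{10}$$
The scaling exponent is $2$, the value fitted in [5] from message-passing experiments. Equation (10) concerns the global minimizer itself and has no fitted parameter. For $\rho=0.1$ and $\tau=1$, the formulas give $t_*\approx1.305$ and $\alpha_c\approx0.2728$, with $\nu\approx0.74$ in Model I and $\nu\approx0.43$ in Model II.

## V. Summary and discussion

For every density and every $\tau\ge1$, the replica boundary gives the mean number of observations needed for horseshoe recovery up to an additive constant. Nonconvexity costs $\Theta(1)$ observations beyond local stability, and the transition has a Gaussian profile. For $\tau\ge4$, the same boundary governs the disappearance of all spurious stationary points, and above it a bounded number of linear programs recovers the signal.

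The constants $1$ and $4$ are not optimized. We have not excluded spurious stationary points for $1\le\tau<4$, and the calculations in [6] indicate that Theorem 1 fails for sufficiently small $\tau$. We have not analyzed message passing or the false-positive rate. Theorem 3 does not involve the penalty, so it applies to other nonconvex recovery problems as well.

## Appendix A: The mean escape inequality

We prove Theorem 3 by following $\delta$ as hyperplanes are added. Let $C\ne\{0\}$, and let $g,x$ be independent standard Gaussian vectors. Consider the planar convex set
$$Q=\operatorname{conv}\{(\langle g,h\rangle,\langle x,h\rangle):h\in C,\ \|h\|\le1\}.$$
Mean volumes of such Gaussian images are classical in the study of intrinsic volumes [16]. We compute the mean area in two ways.

The set $Q$ contains the origin, and its support function is $s(\phi)=W_C(g\cos\phi+x\sin\phi)$. If $r(\phi)$ is its radial function, the standard area formulas read
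$$\operatorname{Area}Q=\tfrac12\int_0^{2\pi}r^2\,d\phi=\tfrac12\int_0^{2\pi}(s^2-s'^2)\,d\phi.$$
The law of $Q$ is rotation invariant. Therefore $\mathbb E\,r(0)^2=\delta(C)-\mathbb E\,s'(0)^2$.

The convex function $W_C$ is almost surely differentiable at $g$. Its gradient is then the unique maximizer $h_*$, which has norm one if $W_C(g)>0$ and is zero otherwise. Since $s'(0)=\langle x,h_*\rangle$, we get $\mathbb E\,s'(0)^2=\mathbb P(W_C>0)$. Also $W_{C\cap x^\perp}(g)\le r(0)$. Hence
$$\mathbb E\,\delta(C\cap x^\perp)\le\delta(C)-1+\mathbb P(W_C=0).\tag{A1}$$

If $W_C$ vanishes and is differentiable at $x$, then $0$ is the only maximizer. In that case $\langle x,h\rangle<0$ on $C\setminus\{0\}$, so $C\cap x^\perp=\{0\}$. The same applies to $-x$, and the two events are disjoint. Thus
$$2\,\mathbb P(W_C=0)\le\mathbb P(C\cap x^\perp=\{0\}).\tag{A2}$$

Apply (A1) and (A2) to $C\cap\mathcal K_m$, conditionally on the first $m$ rows and on the event $M(C)>m$. This gives
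$$\mathbb E\,\delta(C\cap\mathcal K_m)-\mathbb E\,\delta(C\cap\mathcal K_{m+1})\ge\mathbb P(M(C)>m)-\tfrac12\mathbb P(M(C)=m+1).$$
Summing over $0\le m<N$ proves the theorem. ∎

## Appendix B: A scalar inequality at all scales

Let $D$ be $D_1$ or $D_2$. For $\sigma,t>0$ define
$$\gamma_\sigma(w,u)=\frac{D(w,w+\sigma u)}\sigma,\qquad f_\sigma(t;w,g)=\sup_u\,[2gu-u^2-2t\gamma_\sigma(w,u)].$$
Let $F_{\rm off}(\sigma,t)$ and $F_{\rm on}(\sigma,t)$ be the means of $f_\sigma$ for $w=0$ and for $w\sim\mathcal N(0,1)$, respectively. Since $0\le D(0,x)\le|x|$, we have $R_2(t)\le F_{\rm off}\le1$. Define $\theta\ge0$ by $R_2(\theta)=F_{\rm off}$. Let $\hat f_\sigma(t;g)$, $\hat F$ and $\hat\theta$ be the corresponding objects for $w=0$ with $\hat J$ in place of $D(0,\cdot)$.

**Lemma 5.** *(i) For all $\sigma,t>0$, we have $F_{\rm on}<1+\kappa\theta^2$. For small $\sigma$, the difference is at least a positive constant times $\sigma$, locally uniformly in $t>0$.*

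*(ii) If $t\sigma\ge9$, then $\hat F+1.6\,t/\sigma<1+\kappa\hat\theta^2$.*

The proof uses $R_2(t)=2(1+t^2)(1-\Phi(t))-2t\Phi'(t)$ and the values
$$R_2(0.68)<0.296,\qquad R_2(0.74)<0.262,\qquad R_2(1.3)<0.076,$$
$$\mathbb P(|g|<1)>0.68,\qquad\mathbb P(|g|<1.92)>0.945.$$
Throughout, $s=t\sigma$.

### 1. Reduction to two endpoints

We first show that, for $T,\Lambda\ge0$,
$$R_2(\theta)\le e^\Lambda R_2(T)\quad\Longrightarrow\quad\theta^2\ge(1-\Lambda/8)T^2-\Lambda.\tag{B1}$$
We may assume $\theta<T$. Cauchy–Schwarz gives $R_2^2\le R_1R_3=R_1(2R_1-tR_2)$. So $z=R_2/R_1$ satisfies $z^2+tz\le2$. Together with $tz\le z^2+t^2/4$, this yields $tz\le1+t^2/8$. Thus $-(\ln R_2)'=2/z\ge2t/(1+T^2/8)$ on $[\theta,T]$, and integration gives (B1).

For $\Psi=J$ or $\hat J$, put
$$A_\Psi(s,v)=\mathbb E\min_x\,[(x-vg)^2+2s\Psi(x)].$$
This function is concave in $s$ and vanishes if $s=0$ or $v=0$. It is also concave and nondecreasing in $v^2$. Indeed, $\Psi$ is an infimum of functions $ax^2+b$ with $a,b\ge0$, and for each of them the minimum is affine and nondecreasing in $v^2$.

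If $\Psi(x)\ge a|x|-bx^2/2$ with $a>0$ and $\beta=bs<1$, direct minimization gives
$$A_\Psi(s,v)\ge v^2\Big[1-\frac{R_2(as/v)}{1-\beta}\Big].\tag{B2}$$

Suppose also that $D(w,x)\ge\Psi(x)-m(w)$ with $m(0)=0$. To allow rescaling, let the nonzero entries have law $\mathcal N(0,\omega^2)$, and let $\mu\ge\mathbb E\,m(\omega g)$. Completing the square gives
$$F_{\rm off}\le1-\frac{A_\Psi(s,\sigma)}{\sigma^2},\qquad F_{\rm on}\le1+\frac{2s\mu-A_\Psi(s,\sqrt{\omega^2+\sigma^2})}{\sigma^2}.\tag{B3}$$
Choose $\Lambda\in(0,8)$ with $\Lambda\ge-\ln(1-\beta)$, and set $P=(1-\Lambda/8)a^2s^2$. By (B1)–(B3),
$$\sigma^2(1+\kappa\theta^2-F_{\rm on})\ge\Gamma:=\kappa(P-\Lambda\sigma^2)_++A_\Psi(s,\sqrt{\omega^2+\sigma^2})-2s\mu.$$
For fixed $s$, $\Gamma$ is concave in $\sigma^2\in[0,P/\Lambda]$ and nondecreasing afterwards. It is therefore positive for all $\sigma$ provided that
$$\text{(a)}\quad\kappa P+A_\Psi(s,\omega)>2s\mu,\qquad\qquad\text{(b)}\quad A_\Psi\big(s,\sqrt{\omega^2+P/\Lambda}\big)>2s\mu.$$

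### 2. Estimates for the two penalties

First, $J\ge\hat J$ for $\tau\ge1$. It suffices to take $\tau=1$ and show $p(x)\ge(1+x/5)^{-2}$. Write $p(x)=z^{-2}$ with $z>1$. By (2) and the arithmetic–geometric mean inequality,
$$\frac x{z-1}=\sqrt2\Big[1+\Big(\frac z2+\frac1z\Big)+\Big(\frac z4+\frac z4+\frac1{z^2}\Big)\Big]\ge\sqrt2\,(1+\sqrt2+3\cdot16^{-1/3})>5,$$
which is the required bound.

Next, $\hat J(x)\ge(2r-r^2)|x|-r^2x^2/5$ for all $r>0$. For $s\ge4/3$, take $r=s^{-1/2}$ and $\Lambda=\ln(5/3)$. Then $\beta=2/5$ and $as=B:=2\sqrt s-1>1.3$. Using (B2), we obtain
$$\begin{gathered}P\ge0.936B^2,\qquad P/\Lambda\ge(B/0.74)^2,\\A_{\hat J}(s,B/0.74)\ge1.028B^2,\qquad A_{\hat J}(s,\omega)\ge0.87\omega^2\quad(\omega\le1).\end{gathered}\tag{B4}$$
The ratio $B^2/s$ increases with $s$. It exceeds $1.285$ at $s=4/3$, exceeds $1.574$ at $s=1.8$, and equals $25/9$ at $s=9$.

This proves Lemma 5(ii). The difference in (ii), multiplied by $\sigma^2$, is at least $\Gamma$ with $\Psi=\hat J$, $\omega=0$ and $\mu=0.8$. For $s\ge9$, conditions (a) and (b) follow from (B4) and $\kappa>0.62$.

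For the horseshoe penalty, put
$$\mu(v)=\mathbb EJ(vg),\qquad\kappa(v)=\mathbb E\,p(v|g|)^2,\qquad p_v=p(v\sqrt{\pi/2}).$$
Let $\Xi$ be a Rayleigh variable, so that $\mathbb P(\Xi>z)=e^{-z^2/2}$ and $\mathbb E\Xi=\sqrt{\pi/2}$. Jensen's inequality and (2) give
$$\mu'(v)=\sqrt{2/\pi}\;\mathbb E\,p(v\Xi)\ge\sqrt{2/\pi}\,p_v,\qquad\kappa(v)=1-2Lv\mu'(v)\le1-\tfrac2\pi(1-p_v^2).\tag{B5}$$

Suppose that $Ls<1$, that $0\le y_0\le p_v$, and that $\mathbb P(v|g|<z)\ge\lambda z$ for $0\le z\le sy_0$. We claim that
$$2s\mu(v)-A_J(s,v)\le\kappa(v)s^2-\lambda y_0^3s^3/3.\tag{B6}$$

For $0<r\le s$ and $z\ge0$, let $e_r(z)=\min_x[J(x)+(x-z)^2/(2r)]$. This minimization is strictly convex. The derivative $q_r=\partial_ze_r$ equals $z/r$ for $z\le r$, and equals $p(x)$ for $z=x+rp(x)$ with $x>0$. Moreover $\partial_re_r=-q_r^2/2$. The left side of (B6) therefore equals $s\int_0^s\mathbb E\,q_r(v|g|)^2\,dr$.

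For $0<y<1$ and $\xi=p^{-1}(y)$, we have $q_r(z)>y$ exactly when $ry<z<ry+\xi$. Hence
$$\begin{aligned}\kappa(v)-\mathbb E\,q_r(v|g|)^2&=\int_0^12y\,\big[\mathbb P(v|g|<ry)-\mathbb P(\xi<v|g|<\xi+ry)\big]\,dy\\&\ge\int_0^12y\,\mathbb P(v|g|<ry)\,(1-e^{-\xi^2/2v^2})\,dy\\&=\mathbb E\int_0^{p(v\Xi)}2y\,\mathbb P(v|g|<ry)\,dy\ \ge\ \tfrac23\lambda ry_0^3.\end{aligned}$$
The last step uses Jensen's inequality, since the integral is convex and increasing in its upper limit. Integrating over $r$ proves (B6).

### 3. Proof of Lemma 5(i) for $D_1$

Divide $w$ and $\sigma$ by $\tau$. We may then assume $L=1/\sqrt8$ and $\omega=1/\tau\le1$, with $\kappa=\kappa(\omega)>0.62$. Take $m=J$ and $\mu=\mu(\omega)$.

From $p(z)\le1-Lz+L^2z^2/2$ we get $\mu(1)<0.655$. Since $p_1>0.65$, (B5) gives $\mu'>0.5$ on $[0,1]$. Thus $\mu(\omega)\le0.155+0.5\omega$.

*Case $s\ge4/3$.* Use $\Psi=\hat J$ and (B4). Condition (b) holds because $1.028\times1.285>1.31$. For $\omega\le1$ we have $s\omega-0.87\omega^2\le s-0.82$. So the difference in (a) is at least
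$$0.58B^2-1.31s+0.82=1.01s-2.32\sqrt s+1.40>0.$$

*Case $s\le4/3$.* Use $\Psi=J$, $a=1$, $b=L$ and $\Lambda=0.48s$. This $\Lambda$ is admissible by convexity, since $-\ln(1-4L/3)<0.64$. Then $P=(1-0.06s)s^2$ and $P/\Lambda\ge1.9s$.

Apply (B6) with $v=\omega$, $y_0=0.65$ and $\lambda=0.68$. The difference in (a) is at least $(0.062-0.06\kappa)s^3\ge0.002s^3$.

For (b), put $v^2=\omega^2+1.9s$ and $\bar v=(v+\omega)/2$. Then $\bar v\le1.44$ and $p_{\bar v}\in[0.54,1]$. We use (B6) with $y_0=0$, then the convexity of $\mu'$, and then (B5):
$$\begin{aligned}A_J(s,v)-2s\mu(\omega)&\ge2s[\mu(v)-\mu(\omega)]-\kappa(v)s^2\\&\ge s^2\big[1.9\,\mu'(\bar v)/\bar v-\kappa(\bar v)\big]\\&\ge s^2\big[1.05\,p_{\bar v}-1+\tfrac2\pi(1-p_{\bar v}^2)\big].\end{aligned}$$
The last bracket is concave in $p_{\bar v}$ and positive at $0.54$ and at $1$. So (b) holds.

Finally, concavity gives $\Gamma\ge0.001s^3$ when $\sigma^2\le0.95s$. For small $\sigma$, this reads $1+\kappa\theta^2-F_{\rm on}\ge0.001\,t^3\sigma$.

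### 4. Proof of Lemma 5(i) for $D_2$

Here we do not rescale. We have $\omega=1$, $L\le0.0884$ and $\kappa\ge1-1.6L>0.85$. In the first two cases take $\Psi=\hat J$, $m(w)=|w|$ and $\mu=0.8$.

*Case $s\ge1.8$.* Condition (b) holds because $1.028\times1.574>1.6$. The difference in (a) is at least
$$0.79B^2+0.87-1.6s=1.56s-3.16\sqrt s+1.66>0.$$

*Case $s\le1.8$ and $\sigma^2\ge4.2$.* The number $v=\sqrt{1+\sigma^2}$ exceeds the value of $B/0.74$ at $s=1.8$. By concavity in $s$ and (B4),
$$A_{\hat J}(s,v)/s\ge A_{\hat J}(1.8,v)/1.8>1.6.$$
Hence $F_{\rm on}<1$ by (B3).

*Case $s\le1.8$ and $\sigma^2\le4.2$.* Put $\sigma'=\sigma/(1-Ls)$ and $s'=t\sigma'$. Then $s'\le2.15$ and $\sigma'^2\le6$. Let the superscript $(1)$ refer to $D_1$. The bound $D_2\ge D_1-L(x-w)^2/2$ and the substitution $u=u'/(1-Ls)$ give
$$f_\sigma(t)\le(1+Ls')f^{(1)}_{\sigma'}(t).\tag{B7}$$
Consequently
$$F_{\rm off}\le\frac{1+Ls'}{1-Ls'}R_2(t)\le e^{2.03Ls'}R_2(t),$$
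and (B1) gives $\theta^2\ge t^2-2.03Ls'(1+t^2/8)$.

Equation (B6), with $y_0=0.89$ and $\lambda=0.49$, yields
$$2s'\mu(1)-A_J(s',1)\le\kappa s'^2-0.115s'^3.$$
Also $q_{s'}(z)\ge\min(z/s',1-Lz)\ge0.465z-0.554(z-1.8)_+$. Integrate from $|g|$ to $v|g|$, where $v^2=1+\sigma'^2$:
$$\frac{A_J(s',v)-A_J(s',1)}{s'}\ge0.465\sigma'^2-0.554\big[\mathbb E(v|g|-1.8)_+^2-R_2(1.8)\big].$$
The bracket is convex in $\sigma'^2$, vanishes at $0$, and is at most $7R_2(0.68)$ at $\sigma'^2=6$. So the right side is at least $0.273\sigma'^2$. By (B3),
$$F^{(1)}_{\rm on}(\sigma',t)\le1+\kappa t^2-s'(0.115t^2+0.273).$$
The factor in (B7) adds at most $Ls'(1+t^2)$. Altogether,
$$1+\kappa\theta^2-F_{\rm on}\ge s'\big[(0.115-1.254L)t^2+0.273-3.03L\big]\ge0.004\,t^3\sigma.$$
This completes the proof of Lemma 5. ∎

## Appendix C: Comparison of the cones

**Proof of Proposition 4(i).** The cone $C_0$ is polar to the cone generated by
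$$\mathcal D=\{v:v_i=\psi_i\text{ on }S,\ |v_i|\le1\text{ off }S\}.$$
By Moreau's decomposition, as in [2],
$$W_{C_0}^2=\inf_{t\ge0}\operatorname{dist}^2(g,t\mathcal D)=\inf_{t\ge0}G(t).$$
Let $U=\sum_{i\in S}\psi_i^2$. Since $G(t)-Ut^2$ is convex,
$$0\le G(t_*)-W_{C_0}^2\le G'(t_*)^2/(4U).$$
The equation for $t_*$ gives $\mathbb EG'(t_*)=O(1)$, so $\mathbb EG'(t_*)^2=O(N)$. Outside an event of exponentially small probability, $U\ge\rho\kappa N/2$. On that event we bound the difference by $G(t_*)$, whose second moment is $O(N^2)$. ∎

**Proof of Proposition 4(ii).** Both choices of $D$ have the following properties:

- $D(w,w)=0$ and $\hat J(x)-|w|\le D(w,x)\le D_1(w,x)$;
- $D(w,x)+x^2/2$ is convex in $x$.

Let $\gamma_0(w,u)$ be the derivative of $J$ at $w$ in direction $u$. The definition of $f_\sigma$ then reproduces $f_0$. We have $\gamma_\sigma\ge\gamma_0-L\sigma u^2$ and $L<1/2$. Together with convexity, this shows that
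$$\sigma\mapsto\gamma_\sigma(w,u)+\sigma u^2/2\quad\text{is nondecreasing on }[0,\infty).\tag{C1}$$
In particular, $f_\sigma(t)\le f_0(t)/(1-t\sigma)$ when $t\sigma<1$.

*Step 1: choice of the multiplier.* We have $0\le f_\sigma\le g^2+2t|w|/\sigma$. Written as a supremum over $\sigma u$, $f_\sigma$ is a finite convex function of $(1/\sigma,1/\sigma^2,t/\sigma)$. Hence $F_{\rm off}$ and $F_{\rm on}$ are continuous.

As a function of $t$, $F_{\rm off}$ is convex, is at least $R_2(t)$, and tends to zero. So it is strictly decreasing, and the equation $F_{\rm off}(\sigma,t(\sigma))=R_2(t_*)$ defines a continuous function $t(\sigma)\ge t_*$. The bound after (C1) gives $t(\sigma)=t_*+O(\sigma)$ as $\sigma\to0$. Put $t(0)=t_*$.

Let $\Delta_i(\sigma)=f_\sigma(t(\sigma);w_i,g_i)-f_0(t_*;w_i,g_i)$. For any fixed $\sigma_{\max}$, we claim that
$$\mathbb E\sum_i\Delta_i(\sigma)\le-cN\sigma,\qquad\mathbb E[\Delta_i(\sigma)^2+\Delta_i(\sigma)^4]\le K\sigma\qquad(0<\sigma\le\sigma_{\max}).\tag{C2}$$
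Off the support, $\Delta_i$ has mean zero. On the support, its mean is $F_{\rm on}-1-\kappa t_*^2$, and $\theta=t_*$. The first bound therefore follows from Lemma 5(i) and compactness.

For the second bound, only small $\sigma$ needs attention. The maximizer $u_0$ defining $f_0(t)$ satisfies $|u_0|\le|g|+t$. If $w=0$ or $|w|>\sigma(|g|+t)$, concavity gives $\gamma_\sigma(w,u_0)\le\gamma_0(w,u_0)$, so $f_\sigma(t)\ge f_0(t)$. Consequently
$$|\Delta_i(\sigma)|\le K(1+g_i^2)\big(\sigma+\mathbf 1\{0<|w_i|\le\sigma(|g_i|+K)\}\big),$$
and (C2) follows.

Now let $h$ satisfy (5) and $\langle g,h\rangle>0$. Set $\sigma=\|h\|^2/\langle g,h\rangle$ and $u=h/\sigma$. Then $u$ is the projection of $g$ onto the ray through $h$, so
$$\|u\|^2=2\langle g,u\rangle-\|u\|^2=\|g\|^2-\|g-u\|^2.$$
The quantity $W^2_{C_{k,\varepsilon}}$ is the supremum of these values $\|u\|^2$, or zero if no such $h$ exists. We bound $\|u\|^2$ according to the size of $\sigma$.

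*Step 2: large scales.* Put $\bar\sigma=9/t_*$. As in Step 1, choose $\bar t\ge t_*$ with $\hat F(\bar\sigma,\bar t)=R_2(t_*)$. Suppose $\sigma\ge\sigma_{\max}\ge\max(\bar\sigma,1)$, and let $z=u+w/\sigma$. By (5) and the monotonicity of $\hat J$,
$$\sum_i\hat J(\bar\sigma z_i)\le\|w\|_1+\varepsilon N.$$
Also $\|g-z\|^2\le\|g-u\|^2+(\|g\|^2+2\|w\|^2)/\sigma$. It follows that $\|u\|^2\le G(t_*)+Y_\infty+K\varepsilon N$, where
$$Y_\infty=\sum_i\Big[\hat f_{\bar\sigma}(\bar t;g_i)+\frac{2\bar t|w_i|}{\bar\sigma}+\frac{g_i^2+2w_i^2}{\sigma_{\max}}-f_0(t_*;w_i,g_i)\Big].$$
By Lemma 5(ii) and $\mathbb E|g|<0.8$, we can fix $\sigma_{\max}$ so large that $\mathbb EY_\infty\le-cN$.

*Step 3: the remaining scales.* Put $\sigma_0=0$ and $\sigma_j=(1+\eta)^{j-1}/N$ for $j\ge1$, with $\eta>0$ chosen below. For indices with $\sigma_j\le\sigma_{\max}$, let $t_j=t(\sigma_j)$. These numbers are bounded.

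If $\sigma\in[\sigma_j,\sigma_{j+1}]$, then (5), (C1) and $\|u\|\le\|g\|$ give
$$2\sum_i\gamma_{\sigma_j}(w_i,u_i)\le\varepsilon(N+\|g\|^2)+(\sigma_{j+1}-\sigma_j)\|g\|^2.$$
By the definition of $f_{\sigma_j}$,
$$\|u\|^2\le G(t_*)+Y_j+K\varepsilon(N+\|g\|^2),\qquad Y_j=\sum_i\big[\Delta_i(\sigma_j)+t_j(\sigma_{j+1}-\sigma_j)g_i^2\big].$$

*Step 4: summation.* Take $Z=(Y_\infty)_++\sum_j(Y_j)_+$. We have $Y_0\ge0$ and $\mathbb EY_0=t_*$. For a small fixed $\eta$ and $j\ge1$, (C2), independence and $N\sigma_j\ge1$ give
$$\mathbb EY_j\le-cN\sigma_j,\qquad\mathbb E(Y_j-\mathbb EY_j)^4\le K(N\sigma_j)^2.$$
Since $(x-a)_+\le x^4/a^3$ for $a>0$, we obtain $\mathbb E(Y_j)_+\le K/(N\sigma_j)$. In the same way, $\mathbb E(Y_\infty)_+\le K/N$. The sum over $j$ is geometric, so $\mathbb EZ\le K$. ∎

## Appendix D: The delay does not vanish

We construct a convex cone of competitors whose statistical dimension exceeds that of $C_0$, on average, when $w$ has no very small nonzero entry.

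Put $a(h)=-\sum_{i\in S}\psi_ih_i$ and
$$C_-=\Big\{h:\ |h_i|\le a(h)|w_i|\text{ for }i\in S,\quad\|h_{S^c}\|_1\le\Big(1+\frac L{8N}\Big)a(h)\Big\}.$$
Every nonzero $h\in C_-$ can be scaled so that $a(h)=1$. By (2), $p(2z)\ge p(z)/2$ and $p'\le-Lp^2$. Hence, for $i\in S$,
$$J(w_i+h_i)-J(w_i)\le\psi_ih_i-L(\psi_ih_i)^2/8.$$
Since $\sum_{i\in S}(\psi_ih_i)^2\ge1/N$, we get $J(w+h)\le J(w)$. Therefore $M(C_-)\le M_{\rm glob}$.

Except with exponentially small probability, $a(-w)\ge1$. Then $-w\in C_-$, and neither $C_-$ nor $C_0$ is a subspace. For fixed $r>0$, let $\mathcal E_r$ be the event that $|w_i|\ge r/N$ for all $i\in S$. Its probability tends to $e^{-\rho r\sqrt{2/\pi}}>0$. By (8) and the nonnegativity of the delay,
$$\mathbb E[M_{\rm glob}-M_{\rm loc}]\ge\mathbb E\big[(W_{C_-}^2-W_{C_0}^2)\mathbf 1_{\mathcal E_r}\big]-o(1).\tag{D1}$$
The constants below do not depend on $r$.

By Bernstein's inequality, there is $b>0$ such that, except with exponentially small probability,
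$$G'(t_*/2)<0<G'(2t_*),\qquad\|g\|^2\le2N,\qquad\sum_{i\notin S}(|g_i|-2t_*)_+\ge bN.$$
Then $G$ has a minimizer $\hat t\in[t_*/2,2t_*]$. Put $u_i=g_i-\hat t\psi_i$ on $S$ and $u_i=\operatorname{sgn}(g_i)(|g_i|-\hat t)_+$ off $S$. The equation $G'(\hat t)=0$ gives
$$a(u)=\|u_{S^c}\|_1\ge bN,\qquad W_{C_0}^2=2\langle g,u\rangle-\|u\|^2.$$

Define
$$\zeta_i=1+|g_i|+2t_*,\qquad I=\{i\in S:\zeta_i>bN|w_i|/2\},\qquad T=\sum_{i\in I}\zeta_i^2.$$
Each of the independent terms $\zeta_i^2\mathbf 1\{i\in I\}$ has all moments $O(1/N)$. Thus $\mathbb ET^4\le K$, and $T\le bN/2$ except with probability $O(N^{-4})$.

Outside these exceptional events, form $u'$ from $u$ as follows. Set the entries in $I$ to zero, which gives $|a(u')-a(u)|\le T$. Then multiply the entries off $S$ by $1+\lambda$, where
$$(1+\lambda)\,a(u)=\Big(1+\frac L{8N}\Big)a(u').$$
Since $a(u')\ge bN/2$, we have $u'\in C_-$. Moreover $\lambda a(u)\ge Lb/16-T$ and $|\lambda|\le K(1+T)/N$. From $W_{C_-}^2\ge2\langle g,u'\rangle-\|u'\|^2$ we obtain
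$$W_{C_-}^2-W_{C_0}^2\ge2\hat t\lambda a(u)-2N\lambda^2-T\ge c-KT-K/N.$$
On the exceptional events the difference is at least $-\|g\|^2$. By Cauchy–Schwarz, they lower the right side of (D1) by at most $o(1)$.

Finally, independence and the bounded Gaussian density give, for large $N$,
$$\mathbb E[T\mathbf 1_{\mathcal E_r}]\le K\,\mathbb P(\mathcal E_r)\,\mathbb E\big[\zeta_1^3\,\mathbf 1\{\zeta_1>br/2\}\big].$$
The last factor tends to zero as $r\to\infty$. For a large fixed $r$, the right side of (D1) is therefore at least $\frac c2\mathbb P(\mathcal E_r)-o(1)$. This proves the lower bound in Theorem 1, and hence also in Theorem 2(a). ∎

## References

[1] D. Donoho and J. Tanner, Philos. Trans. R. Soc. A **367**, 4273 (2009).

[2] D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp, *Living on the edge: phase transitions in convex programs with random data*, Inf. Inference **3**, 224 (2014).

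[3] L. Goldstein, I. Nourdin and G. Peccati, *Gaussian phase transitions and conic intrinsic volumes: Steining the Steiner formula*, Ann. Appl. Probab. **27**, 1 (2017); arXiv:1411.6265.

[4] C. M. Carvalho, N. G. Polson and J. G. Scott, Biometrika **97**, 465 (2010).

[5] Y. Nagano and K. Hukushima, *Phase transition in compressed sensing with horseshoe prior*, arXiv:2205.08222.

[6] Y. Nagano and K. Hukushima, *Effect of global shrinkage parameter of horseshoe prior in compressed sensing*, arXiv:2306.02607.

[7] L. Zheng, A. Maleki, H. Weng, X. Wang and T. Long, *Does $\ell_p$-minimization outperform $\ell_1$-minimization?*, arXiv:1501.03704.

[8] A. Sakata and T. Obuchi, *Perfect reconstruction of sparse signals with piecewise continuous nonconvex penalties and nonconvexity control*, J. Stat. Mech. (2021) 093401.

[9] K. Morita, F. Ricci-Tersenghi and M. Ohzeki, *Phase transition in compressed sensing using log-sum penalty and adaptive smoothing*, arXiv:2604.13511.

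[10] Y. Gordon, *On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$*, Lecture Notes in Math. **1317**, 84 (1988).

[11] M. Stojnic, *Lifting $\ell_q$-optimization thresholds*, arXiv:1306.3976.

[12] M. Vilucchio, Y. Dandi, M. Pirio Rossignol, C. Gerbelot and F. Krzakala, *Asymptotics of non-convex generalized linear models in high-dimensions: a proof of the replica formula*, arXiv:2502.20003.

[13] E. J. Candès, M. B. Wakin and S. P. Boyd, J. Fourier Anal. Appl. **14**, 877 (2008).

[14] M. A. Khajehnejad, W. Xu, A. S. Avestimehr and B. Hassibi, *Improving the thresholds of sparse recovery: an analysis of a two-step reweighted basis pursuit algorithm*, IEEE Trans. Inf. Theory **61** (2015).

[15] M. B. McCoy and J. A. Tropp, *From Steiner formulas for cones to concentration of intrinsic volumes*, Discrete Comput. Geom. **51**, 926 (2014).

[16] B. S. Tsirelson, Theory Probab. Appl. **30**, 820 (1985); R. A. Vitale, *Convex bodies and Gaussian processes*, Image Anal. Stereol. **29**, 13 (2010).
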